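\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\bf Minimax Rates for Generalized Additive Conditional Quantiles with Nearly Collinear Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how far the one-dimensional rate in a generalized additive quantile model with an unknown link survives when the $d$ covariates are nearly collinear, as the lags of a persistent series are. The covariates are spread over a known tube around the diagonal, with widths $\sigma_2\geq\dots\geq\sigma_d$. The link and the components have smoothness $p>3d/2$ and derivatives bounded below by a positive constant. For exogenous covariates that are absolutely regular at a polynomial rate $r>1/2$, and Gaussian errors, the pointwise minimax rate for the components is
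\[
n^{-p/(2p+1)}+(n\sigma_d^2)^{-1/2}+(n\sigma_2^4)^{-1/2},
\]
capped at one. The last term disappears when the link is known. For lags of an exogenous Gaussian autoregression with coefficient $\rho\in[1/2,1)$, the one-dimensional rate is attainable if and only if $1-\rho\gtrsim n^{-1/(4p+2)}$, and uniform consistency is possible if and only if $\sqrt n(1-\rho)\to\infty$. On an observable event concerning the design, the upper bounds hold without exogeneity, mixing or normality, provided that the quantile restriction and a regularity condition on the errors hold conditionally on the past.
\end{abstract}

\section{Introduction}

Let $Y$ be a scalar response and let $X\in\R^d$, $d\geq2$, be a vector of covariates. For a fixed $\alpha\in(0,1)$, write $q(x)$ for the $\alpha$th quantile of $Y$ given $X=x$. The generalized additive model with an unknown link $G$ states that
\begin{equation}
q(x)=G\big(q_0(x)\big),\qquad q_0(x)=\sum_{u=1}^d q_u(x_u). \label{model}
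\end{equation}
The aim is to recover the components $q_u$ and the link from a sample $\{(X_i,Y_i)\}_{i=1}^n$.

\citet{horowitz01} studied this specification for conditional means. For functions of smoothness $p$, \citet{hm07} obtained the $L_2$ rate $n^{-p/(2p+1)}$ for both means and quantiles. \citet{cdg23} took the quantile model to time series, and derived pointwise normal limits for the components at the same rate under absolute regularity. Since this is already the rate of a univariate problem, the natural question is how widely it holds. \citet{jlt09} showed that it is lost in the supremum norm if the functions in \eqref{model} may be flat. Our concern is the design. Condition (B5) of \citet{cdg23} keeps the density of $X$ away from zero on a fixed rectangle. The lags of a persistent series, such as an interest rate, lie instead in a thin tube around the diagonal $x_1=\dots=x_d$.

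For the ordinary additive model this difficulty is known as concurvity \citep{bht89}. The closest earlier work is that of \citet{jff10}. They consider additive mean regression with covariates whose differences are of order $\sigma\to0$, and obtain a normal limit at rate $(n\sigma^2)^{-1/2}$, with a bias term, when $n\sigma^4=O(1)$. \citet{wahl14} gives $L_2$ upper bounds in which dependence between the covariates contributes a separate parametric term. \citet{gz19} show that, for Gaussian covariates, concurvity is governed by the smallest eigenvalue of the correlation matrix. In these papers the link is the identity. We know of no corresponding bound, upper or lower, for an unknown link.

In this paper we give both. Suppose that the covariates are spread over a known tube with widths $\sigma_2\geq\dots\geq\sigma_d$, that the functions in \eqref{model} have derivatives bounded below by a positive constant, and that $p>3d/2$. For Gaussian errors and exogenous, absolutely regular covariates (Corollary \ref{cor:mix}), the pointwise minimax rate for the components is the smaller of one and
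\begin{equation}
n^{-p/(2p+1)}+\frac{1}{\sqrt n\,\sigma_d}+\frac{1}{\sqrt n\,\sigma_2^2}. \label{mainrate}
\end{equation}
With a known link the third term is absent. When all widths are equal, an unknown link therefore squares the collinearity factor. When they are unequal, its cost depends on the \emph{largest} width, whereas ordinary collinearity depends on the smallest.

The lower bound comes from an approximate symmetry. A change of link can be offset by a change of the components in such a way that $q$ and its gradient remain the same along the whole diagonal. The simplest instance is the classical fact that all the means $T^{-1}\{d^{-1}\sum_uT(x_u)\}$ agree to first order near the diagonal; see \citet{pratt64}. For the upper bound, we use a second order differential operator that annihilates additive functions but differentiates twice across the tube only in its widest direction. This operator yields an exact integral formula for the difference between the components of two models. We apply the formula to a piecewise polynomial quantile estimator whose leading error term is a martingale.

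Section \ref{sec:meth} sets up the problem and defines the estimators. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:upper} the upper bounds. In Section \ref{sec:ts} they are combined for absolutely regular and for persistent covariates, including autoregressions. Section \ref{sec:concl} lists what remains open. All proofs are collected in four appendices.

We write $\one=(1,\dots,1)\tr$, $\partial_u=\partial/\partial x_u$, $|\cdot|$ for the Euclidean norm and $\I(\cdot)$ for an indicator. For $s>0$, the H\"older norm $\|f\|_s$ is the sum of the supremum norms of the derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of the highest order. The coefficients of absolute regularity of $\{X_i\}$ are denoted by $\beta_k$. Positive constants $c,C$ may change from line to line. They, the $O$ and $o$ terms, and the meaning of ``large $n$'' are uniform in the unknown parameter, the tube and the noise scale.

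\section{Methodology}\label{sec:meth}

\subsection{Preamble}

Fix $p\geq2$, $L>1$ and an infinitely differentiable probability density $w$ supported in $[1,2]$. Let $\Theta(L)$ be the set of vectors $\theta=(G,q_1,\dots,q_d)$ of functions on $\R$ such that
\[
f'\geq1/L\quad\text{and}\quad\|f'\|_{p-1}\leq L\qquad\text{for each }f\in\{G,q_1,\dots,q_d\},
\]
$|G(0)|\leq L$, $q_u(0)=0$ for all $u$, and
\begin{equation}
\int\frac{w(s)}{q_1'(s)}\dd s=1. \label{norm}
\end{equation}
These location and scale normalizations are of the form used by \citet{cdg23}. For a \emph{known} link we use the class $\Theta_G(L)$. In it, \eqref{norm} is dropped and $G$ is a given function that meets the above requirements with a constant smaller than $L$.

Let $e_2,\dots,e_d$ be orthonormal vectors orthogonal to $\one$, and let $1\geq\sigma_2\geq\dots\geq\sigma_d>0$. We give each $x\in\R^d$ the coordinates $t$ and $z=(z_2,\dots,z_d)$ defined by
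\[
x=t\one+\sum_{k=2}^d\sigma_kz_ke_k .
\]
The tube is $\mathcal T=\{x\colon|t|\leq3,\ \max_k|z_k|\leq1\}$, and $\mu$ is the measure $\mathrm dt\dd z$ on $\mathcal T$. The observations satisfy
\[
Y_i=q(X_i)+\tau\varepsilon_i,\qquad i=1,\dots,n,
\]
with a noise scale $\tau\in(0,1]$. The usual case is $\tau=1$; small values are needed for autoregressions. The quantities $e_k$, $\sigma_k$ and $\tau$ may depend on $n$ and are treated as known. With $\nu=\tau/\sqrt n$, put
\begin{equation}
\delta_n=\nu^{2p/(2p+1)}+\frac{\nu}{\sigma_d}+\frac{\nu}{\sigma_2^2},\qquad
\delta_n^*=(\nu^2\log n)^{p/(2p+1)}+\frac{\nu}{\sigma_d}+\frac{\nu}{\sigma_2^2}. \label{rates}
\end{equation}

Let $a_{jk}=(e_{2,j}-e_{2,k})^2$, so that $\sum_{j<k}a_{jk}=d$. The operator mentioned in the introduction is
\begin{equation}
\cP=\sum_{j<k}a_{jk}\partial_j\partial_k
=\Big(\sum_je_{2,j}^2\partial_j\Big)\partial_t-\frac{1}{\sigma_2^2}\frac{\partial^2}{\partial z_2^2}. \label{operator}
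\end{equation}
The second form follows from $\partial_t=\sum_j\partial_j$ and $\partial/\partial z_2=\sigma_2\sum_je_{2,j}\partial_j$. The first form shows that $\cP$ annihilates additive functions, so that $\cP q=G''(q_0)\sum_{j<k}a_{jk}q_j'q_k'$ isolates the curvature of the link.

\subsection{A preliminary estimator of $q(\cdot)$}

Let $\ell=\nu^{1/p}$. Split the range of $t$ into $\lceil1/\ell\rceil$ equal parts and that of $z_k$ into $\lceil\sigma_k/\ell\rceil$ equal parts. This divides $\mathcal T$ into $J$ \emph{cells}, each of diameter at most $C\ell$ in the $x$-coordinates. Fix an orthonormal basis of the polynomials of total degree less than $p$ on the unit cube. On each cell, let $A(x)$ be the vector obtained by transporting this basis affinely, and write $A_i=A(X_i)$. Split every side of every cell into $D$ equal parts, which gives $D^d$ \emph{subcells} per cell. We take $D=D(p,d)$ so large that every average of $AA\tr$ over one point from each subcell of a cell has its eigenvalues in $[1/2,3/2]$.

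Let $B\geq1$ be the constant appearing in the conditions below, and let $S=\lceil2B^2\log n\rceil$. Take consecutive periods $I_1,\dots,I_S\subset\{1,\dots,n\}$ of lengths $n_s=\lfloor n/(2s^2)\rfloor$. Put $N_s=\lceil n_s\mu(E)/(8B)\rceil$, where $E$ is any subcell. \emph{Batch} $s$ of a cell consists, for each of its subcells $E$, of the first $N_s$ indices $i\in I_s$ with $X_i\in E$, or of all such indices if there are fewer. The batch is complete if it has $M_s=D^dN_s$ members. Define
\[
\Omega_n=\{\text{all batches of all cells are complete}\}.
\]
This event can be checked from the covariates.

For batch $s$ of a given cell, let
\[
\Psi_s(b)=\frac1{M_s}\sum_{i\in\text{batch }s}A_i\big\{\alpha-\I(Y_i\leq A_i\tr b)\big\}.
\]
Let $b_S$ minimize $\sum\rho_\alpha(Y_i-A_i\tr b)$ over batch 1, where $\rho_\alpha(y)=|y|+(2\alpha-1)y$; this is a local polynomial fit as in \citet{chaudhuri91}. Then go through the batches \emph{backwards in time}:
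\begin{equation}
b_{s-1}=b_s+\frac{\tau}{2B}\Psi_s(b_s),\qquad s=S,\dots,1. \label{iter}
\end{equation}
On $\Omega_n$ set $\widetilde q(x)=A(x)\tr b_0$ on each cell, and otherwise set $\widetilde q=0$. The reverse order makes the weights of the errors predictable. This device is due to \citet{kowshik21}, who used it for linear dynamical systems; \citet{deshpande18} construct related weights.

\subsection{Estimating the additive components $q_u(\cdot)$}

Let $K$ be an infinitely differentiable kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil p\rceil-1$. Write $K_h=h^{-1}K(\cdot/h)$. Let $\mathcal B$ be the set of functions $V$ on $\mathcal T$ with $\|V\|_{p-2}\leq1$, the norm being computed in the coordinates $(t,z)$. Define the seminorms
\[
\langle f\rangle_*=\sup_{V\in\mathcal B,\,u,\,a\in\R}\Big|\int fV\,\I(x_u\leq a)\dd\mu\Big|,\qquad
\langle f\rangle_a=\sup_{V\in\mathcal B,\,u}\Big|\int fVK_h(x_u-a)\dd\mu\Big|,
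\]
and
\[
\Delta(f)=\frac{\langle f\rangle_*}{\omega}+\sup_{a\in\mathcal A}\langle f\rangle_a,\qquad \omega=\min(\sigma_d,\sigma_2^2).
\]
For estimation at a point $y$, take $\mathcal A=\{0,y\}$ and $h=\nu^{2/(2p+1)}$. For uniform estimation, take $\mathcal A=[-2,2]$ and $h=(\nu^2\log n)^{1/(2p+1)}$.

Write $q_\theta$ for the function \eqref{model} determined by $\theta$. The estimators $\widehat q_1,\dots,\widehat q_d$ are the components of an element $\widehat\theta\in\Theta(L)$ that minimizes $\Delta(q_\theta-\widetilde q)$ to within $\nu$. Searching over a countable family of functions $q_\theta$ that is uniformly dense on $\mathcal T$ makes this choice measurable. For a known link we use $\Theta_G(L)$ and $\omega=\sigma_d$.

\subsection{Estimating the link function $G(\cdot)$}

Let $\psi(z)$ be an infinitely differentiable probability density supported in $\{|z|\leq1/2\}$. With the uniform version of the $\widehat q_u$, put $\widehat q_0(x)=\sum_u\widehat q_u(x_u)$ and
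\[
\widehat G(v)=\int\widetilde q\;\widehat W_v\dd\mu,\qquad \widehat W_v=\psi\,K_h(\widehat q_0-v)\,\partial_t\widehat q_0 .
\]
We truncate $\widehat G(v)$ at $\pm L(1+|v|)$, which cannot increase its error. The link is estimated on $\mathcal V=\{q_0(t\one)\colon|t|\leq1/2\}$.

\section{Lower bounds}\label{sec:lower}

In this section any $p\geq2$ is allowed. We use two conditions.
\begin{enumerate}
\item[(L1)] Given $X_i$ and $\{(X_j,Y_j)\}_{j<i}$, the error $\varepsilon_i$ is normal with variance one and $\alpha$th quantile zero. The conditional law of $X_i$ given $\{(X_j,Y_j)\}_{j<i}$ does not depend on $\theta$.
\item[(L2)] For a fixed $L_0<L$ there is a $\theta_0\in\Theta(L_0)$ under which, for every $i$, $\E|z(X_i)|^4\leq B$ and the coordinate $X_{i,2}$ has a density bounded by $B$.
\end{enumerate}
Condition (L1) covers exogenous covariates as well as lagged responses. The covariates need not be stationary or confined to $\mathcal T$.

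\begin{theorem}\label{th:lower}
Assume (L1) and (L2), and fix $y\in(0,2]$. There is a $c>0$ such that the following statements hold for all estimators.
\begin{enumerate}
\item[i)] For every event $\Omega$ determined by the sample,
\[
\sup_{\theta\in\Theta(L)}\Pb_\theta\Big\{\max_u|\widehat q_u(y)-q_u(y)|\geq c\min(1,\delta_n),\ \Omega\Big\}\geq\frac12\Pb_{\theta_0}(\Omega)-\frac18 .
\]
\item[ii)] With $\delta_n$ replaced by $\nu/\sigma_2^2$, the same inequality holds for the error in estimating any single one of the numbers $q_u(y)$, $q_u(1)/q_u(2)$ and $G(v_0)$. Here $v_0$ is the value of $q_0(\one/2)$ under $\theta_0$.
\item[iii)] If the density bound in (L2) holds under every $\theta$, then for large $n$,
\[
\sup_{\theta\in\Theta(L)}\Pb_\theta\Big\{\max_u\sup_{[-2,2]}|\widehat q_u-q_u|\geq c\min(1,\delta_n^*)\Big\}\geq\frac38 .
\]
\end{enumerate}
For a known link, i) and iii) hold with $\Theta_G$ in place of $\Theta$ and with $\nu/\sigma_2^2$ deleted from \eqref{rates}.
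\end{theorem}

\begin{remark}
The ratio in ii) is unchanged when the components are rescaled. Hence the term $\nu/\sigma_2^2$ reflects uncertainty about their shape and is not caused by \eqref{norm}. The alternatives in the proof are built around an arbitrary $\theta_0$ satisfying (L2), for instance a linear model.
\end{remark}

\section{Convergence of the additive components and the link}\label{sec:upper}

The upper bounds require the following conditions.
\begin{enumerate}
\item[(U1)] $\theta\in\Theta(L)$, or $\theta\in\Theta_G(L)$ for a known link, and $p>3d/2$.
\item[(U2)] There is a filtration $\{\mathfrak F_i\}$ such that $X_i$ is $\mathfrak F_{i-1}$-measurable and $Y_i$ is $\mathfrak F_i$-measurable. For some $\mathfrak F_{i-1}$-measurable $g_i\in[1/B,B]$ and all real $s$,
\[
|\Pb(\varepsilon_i\leq s\mid\mathfrak F_{i-1})-\alpha-g_is|\leq Bs^2 .
\]
\item[(U3)] $\max(\sigma_2,n^{-1/2})\leq\tau\leq1$.
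\end{enumerate}
The densities $g_i$ are unknown and need not be smooth functions of $X_i$. No moments of the errors are required.

The first lemma says that $\widetilde q$ behaves, for our purposes, like $q$ observed in white noise of level $\nu$. The second is deterministic.

\begin{lemma}\label{lem:bahadur}
Assume (U1)--(U3). For large $n$ there are an event $\Omega_n'$ with $\Pb(\Omega_n')\geq1-1/n$ and a random piecewise polynomial $\Xi$ on $\mathcal T$ such that
\begin{equation}
\E\exp\Big(\int W\Xi\dd\mu\Big)\leq\exp\Big(C\nu^2\int W^2\dd\mu\Big)\quad\text{for all }W\in L_2(\mu), \label{subg}
\end{equation}
and, on $\Omega_n\cap\Omega_n'$,
\begin{equation}
\sup_{\mathcal T}|\widetilde q-q-\Xi|\leq C\nu,\qquad\sup_{\mathcal T}|\widetilde q-q|\leq C\nu^{2/3}. \label{repr}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:stab}
Let $p>3$ and $h\leq1/4$, and let $\theta,\bar\theta\in\Theta(L)$ have quantile functions $q,\bar q$. Then, for $|y|\leq2$ and $1\leq u\leq d$,
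\[
|\bar q_u(y)-q_u(y)|\leq C\Big\{h^p+\frac{\langle\bar q-q\rangle_*}{\omega}+\langle\bar q-q\rangle_0+\langle\bar q-q\rangle_y\Big\},
\]
where $\omega=\min(\sigma_d,\sigma_2^2)$. For $\theta,\bar\theta\in\Theta_G(L)$ the same holds with $\omega=\sigma_d$.
\end{lemma}

\begin{theorem}\label{th:upper}
Assume (U1)--(U3), and let $n$ be large.
\begin{enumerate}
\item[i)] For $|y|\leq2$, the pointwise estimator satisfies
\[
\E\Big[\I(\Omega_n)\max_u|\widehat q_u(y)-q_u(y)|\Big]\leq C\min(1,\delta_n).
\]
\item[ii)] The uniform estimator satisfies
\[
\E\Big[\I(\Omega_n)\max_u\sup_{[-2,2]}|\widehat q_u-q_u|\Big]\leq C\min(1,\delta_n^*).
\]
\end{enumerate}
For a known link, both bounds hold with $\nu/\sigma_2^2$ deleted from \eqref{rates}.
\end{theorem}

\begin{theorem}\label{th:link}
Under (U1)--(U3) with $\theta\in\Theta(L)$, and for large $n$,
\[
\E\Big[\I(\Omega_n)\sup_{\mathcal V}|\widehat G-G|\Big]\leq C\min(1,\delta_n^*).
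\]
\end{theorem}

\begin{remark}
Our conditions and those of \citet{cdg23} are not nested. Their condition (B6) forces $p>(3d+1)/2$, so we ask for no more smoothness. On the other hand, we impose the quantile restriction conditionally on the past, and we require the link and all components to be increasing.
\end{remark}

\begin{remark}\label{rem:sign}
Monotonicity of all the components matters only for unequal widths. Suppose that, among the components, only $q_1'$ and $|q_2'|$ are bounded below. The proof of Lemma \ref{lem:stab} then applies with $\cP=\partial_1\partial_2$ and $\omega=\sigma_d^2$. Thus Theorem \ref{th:upper} holds over this larger class with $\nu/\sigma_d^2$ in place of $\nu/\sigma_2^2$.
\end{remark}

\section{Absolutely regular and persistent covariates}\label{sec:ts}

We now give conditions under which $\Omega_n$ is likely. In this section a sequence $r_n$ is called the minimax rate if two things hold. Some estimator has error $O_{\Pb}(r_n)$ uniformly in $\theta$, and for large $n$ every estimator has error at least $cr_n$ with probability at least $c$ under some $\theta$. The constant $B$ is taken large enough for the normal errors of (L1) to satisfy (U2).

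\begin{lemma}\label{lem:occ}
Assume $p>3d/2$ and (U3). Let $\{X_i\}$ be strictly stationary, with $\Pb(X_1\in E)\geq\mu(E)/B$ for every subcell $E$. For a positive integer $m\leq n/\log^3n$, put
\[
\kappa_m=\max_E\sum_{k=0}^{m-1}\Pb(X_{k+1}\in E\mid X_1\in E).
\]
Then, for large $n$,
\[
\Pb(\Omega_n^c)\leq\frac{n\beta_m}{m}+n\exp\Big(-\frac{cn}{J\kappa_m\log^2n}\Big).
\]
In particular, $\Pb(\Omega_n)\to1$ if $\beta_k\leq Bk^{-r}$ for a fixed $r>1/2$.
\end{lemma}

\begin{corollary}\label{cor:mix}
Let $\tau=1$ and $p>3d/2$, and assume (L1) and (L2). Let $\{X_i\}$ be independent of the errors and strictly stationary, with a law that does not depend on $\theta$ and with $\beta_k\leq Bk^{-r}$ for a fixed $r>1/2$. Suppose that $\Pb(X_1\in E)\geq\mu(E)/B$ for all Borel sets $E\subset\mathcal T$.

Then the minimax rate for $(q_1(y),\dots,q_d(y))$, $y\in(0,2]$, is $\min(1,\delta_n)$. The minimax rate for the components on $[-2,2]$ and the link on $\mathcal V$ together, in the supremum norm, is $\min(1,\delta_n^*)$. For a known link, the rates for the components are obtained by deleting $\nu/\sigma_2^2$.
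\end{corollary}

\begin{remark}
In this setting the rate $n^{-p/(2p+1)}$ is attainable if and only if $\min(\sigma_d,\sigma_2^2)\gtrsim n^{-1/(4p+2)}$. If $X_1$ is uniform on $\mathcal T$, its covariance matrix has eigenvalues $\lambda_1=3d$ and $\lambda_k=\sigma_k^2/3$ for $k\geq2$. Then \eqref{mainrate} is of order
\[
n^{-p/(2p+1)}+(n\lambda_d)^{-1/2}+(n\lambda_2^2)^{-1/2}.
\]
The familiar variance inflation factor $1/\lambda_d$ is thus joined by a second one, $1/\lambda_2^2$.
\end{remark}

For persistent series the mixing coefficients deteriorate as the tube narrows. Fix a probability vector $(\pi_1,\dots,\pi_d)$ with $\pi_1>0$, and let $\rho=\rho_n\in[1/2,1)$. Consider the stationary process
\begin{equation}
Z_i=\rho\sum_{u=1}^d\pi_uZ_{i-u}+\sqrt{1-\rho}\;\eta_i, \label{ar}
\end{equation}
where the $\eta_i$ are independent and standard normal. We take $\sigma_2=\dots=\sigma_d=\sqrt{1-\rho}$.

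\begin{lemma}\label{lem:ar}
Let $X_i=(Z_{i-1},\dots,Z_{i-d})\tr$. For every sufficiently large $B$, not depending on $\rho$, the moment and density bounds in (L2) hold. If also $p>3d/2$, (U3) holds and $n(1-\rho)\geq\log^6n$, then $\Pb(\Omega_n)\to1$.
\end{lemma}

\begin{corollary}\label{cor:ar}
Assume (L1) and $p>3d/2$, and consider the error $\max_u|\widehat q_u(y)-q_u(y)|$ at a fixed $y\in(0,2]$.
\begin{enumerate}
\item[i)] (Predictive regression.) Let $X_i=(Z_{i-1},\dots,Z_{i-d})\tr$, with $\{Z_i\}$ independent of the errors, and let $\tau=1$. The minimax rate is
\[
\min\Big\{1,\ n^{-p/(2p+1)}+\frac{1}{\sqrt n\,(1-\rho)}\Big\}.
\]
For a known link and $n(1-\rho)\geq\log^6n$, it is $n^{-p/(2p+1)}+\{n(1-\rho)\}^{-1/2}$.
\item[ii)] (Autoregression.) Let $X_i=(Y_{i-1},\dots,Y_{i-d})\tr$ and $\tau=\sqrt{1-\rho}$. Let all $\pi_u$ be positive, let $X_1$ be distributed as $(Z_0,\dots,Z_{1-d})\tr$, and let $L$ be sufficiently large. If $n(1-\rho)$ is bounded, no estimator is consistent uniformly over $\Theta(L)$. If $n(1-\rho)\geq\log^6n$, then
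\[
\inf_{\widehat q}\sup_{\theta\in\Theta(L)}\E_\theta\Big[\I(\Omega_n)\max_u|\widehat q_u(y)-q_u(y)|\Big]\asymp\Big(\frac{1-\rho}{n}\Big)^{p/(2p+1)}+\frac{1}{\sqrt{n(1-\rho)}}.
\]
If the link is known to be the linear link that generates \eqref{ar}, the last term becomes $n^{-1/2}$.
\end{enumerate}
\end{corollary}

\begin{remark}
For example, let $1-\rho=n^{-1/2}$ in i). The components can be estimated at rate $n^{-1/4}$ if the link is known, and cannot be estimated uniformly consistently if it is not. In ii) the risk is restricted to $\Omega_n$ because $\theta$ determines which parts of the tube the series visits. We show that $\Pb_\theta(\Omega_n)\to1$ for the linear process, and make no such claim for general $\theta$.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

For increasing functions of smoothness $p>3d/2$, and under the sampling conditions of Corollary \ref{cor:mix}, we have found how thin the support of the covariates may become before the one-dimensional rate is lost, and the minimax rate beyond that point. An unknown link costs nothing in rate on a rectangle, but near the diagonal it can decide whether consistent estimation is possible.

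Several questions are left open. We have not matched the lower bounds for $2\leq p\leq3d/2$. For the link alone, our two bounds agree only when $\min(1,\nu/\sigma_2^2)$ is of the same order as $\min(1,\delta_n^*)$. Finally, the estimators use knowledge of the tube, the noise scale and the constants of the class, and we have not studied their computation.

\appendix

\section{Preliminary Lemmas}

We record the standard results that are used below.

\begin{lemma}\label{lem:mart}
i) \citep{freedman75} If martingale differences $U_i$ satisfy $|U_i|\leq b$ and the sum of their conditional variances is at most $V$, then
\[
\Pb\Big(\Big|\sum_iU_i\Big|\geq x\Big)\leq2\exp\{-x^2/(2V+2bx)\}.
\]
ii) Under (U2), if $c_i$ is $\mathfrak F_{i-1}$-measurable and $\sum_ic_i^2\leq V$ for a constant $V$, then
\[
\E\exp\Big[\sum_ic_i\{\alpha-\I(\varepsilon_i\leq0)\}\Big]\leq e^{V/8}.
\]
\end{lemma}
Part ii) holds because, by Hoeffding's lemma, $\exp\big(\sum_{i\leq k}[c_i\{\alpha-\I(\varepsilon_i\leq0)\}-c_i^2/8]\big)$ is a supermartingale.

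\begin{lemma}\label{lem:chain}
\citep[Corollary 2.2.8 and Theorem 2.7.1]{vdvw96} Let $\Xi$ satisfy \eqref{subg}. If $\mathcal W\subset L_2(\mu)$ contains $0$ and has $L_2(\mu)$ covering numbers $N(\epsilon)$, then
\[
\E\sup_{W\in\mathcal W}\Big|\int W\Xi\dd\mu\Big|\leq C\nu\int_0^\infty\sqrt{\log N(\epsilon)}\dd\epsilon .
\]
The logarithm of the $\epsilon$-covering number of $\mathcal B$ in the supremum norm is at most $C\epsilon^{-d/(p-2)}$.
\end{lemma}

\begin{lemma}\label{lem:berbee}
\citep{berbee79} Take $b$ blocks of a stationary sequence, separated by gaps of at least $m$ indices. On an enlarged probability space there are independent blocks, with the same individual laws, that all coincide with the original ones with probability at least $1-b\beta_m$.
\end{lemma}

\begin{lemma}\label{lem:info}
\citep[Chapter 2]{tsybakov09} Let $\mathrm{KL}$ denote the Kullback--Leibler divergence. The total variation distance between $P$ and $Q$ is at most $\{\mathrm{KL}(P,Q)/2\}^{1/2}$. For any $P_0$, every test between $P_1,\dots,P_M$ has maximal error probability at least $1-\{\max_j\mathrm{KL}(P_j,P_0)+\log2\}/\log M$.
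\end{lemma}

\section{Bahadur Representation}

This appendix proves Lemma \ref{lem:bahadur}. By (U3), $J\leq C\ell^{-1}\max(1,\tau/\ell)^{d-1}$. Here $\ell^{-1}\leq n^{1/p}$, and $\tau^{d-1}\ell^{-d}=\tau^{d-1-d/p}n^{d/(2p)}\leq n^{d/(2p)}$. Since $d/(2p)<1/3$, we obtain
\begin{equation}
J\leq Cn^{d/(2p)},\qquad M_s\geq\frac{cn}{Js^2},\qquad\max_{s\leq S}\frac{\log n}{M_s}=o(n^{-2/3}). \label{sizes}
\end{equation}

\emph{Step 1: expansion of the scores.} Fix a cell. Taylor's theorem gives a vector $b^*$ with $|q-A\tr b^*|\leq C\ell^p=C\nu$ on the cell. With sums taken over batch $s$, define
\[
\xi_s=\frac1{M_s}\sum_iA_i\{\alpha-\I(\varepsilon_i\leq0)\},\qquad Q_s=\frac1{M_s}\sum_ig_iA_iA_i\tr .
\]
We claim that, with probability at least $1-1/n$, simultaneously for all cells and all $s\leq S$,
\begin{equation}
|\xi_s|=o(n^{-1/3}),\qquad\sup_{|\zeta|\leq n^{-1/3}}\big|\Psi_s(b^*+\tau\zeta)-\xi_s+Q_s\zeta\big|\leq Cn^{-1/2}. \label{expand}
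\end{equation}
This event will be $\Omega_n'$.

Whether $i$ belongs to a given batch is determined by $\mathfrak F_{i-1}$, and a batch has at most $M_s$ members. Lemma \ref{lem:mart} i) therefore gives $|\xi_s|\leq C(\log n/M_s)^{1/2}$, outside an event whose probability is smaller than any prescribed power of $1/n$. By \eqref{sizes}, this is the first bound.

For the second, take an $n^{-1/2}$-net of the ball $|\zeta|\leq n^{-1/3}$, and let $\zeta'$ be the net point nearest to $\zeta$. For a suitable $C_1$, the indicator $\I\{Y_i\leq A_i\tr(b^*+\tau\zeta)\}$ lies between the two indicators $\I(\varepsilon_i\leq A_i\tr\zeta'\pm C_1n^{-1/2})$. Let $f_i$ be the positive or the negative part of a given coordinate of $A_i$. By (U2), the bounded variable
\[
f_i\big\{\I(\varepsilon_i\leq A_i\tr\zeta'\pm C_1n^{-1/2})-\I(\varepsilon_i\leq0)\big\}
\]
has conditional mean $f_ig_iA_i\tr\zeta'+O(n^{-1/2})$ and conditional second moment $O(n^{-1/3})$. Center these variables, sum them over the batch and divide by $M_s$. By Lemma \ref{lem:mart} i) and \eqref{sizes}, the result is at most
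\[
C\big\{(n^{-1/3}\log n/M_s)^{1/2}+\log n/M_s\big\}=o(n^{-1/2})
\]
in absolute value, again outside an event of arbitrarily small polynomial probability. There are only polynomially many cells, batches and net points. A union bound proves \eqref{expand}.

\emph{Step 2: the iterates.} A complete batch is a union of $N_s$ sets, each having one point in every subcell. For such a batch the eigenvalues of $Q_s$ lie in $[1/(2B),3B/2]$. Hence the operator norm of $\mathrm{Id}-Q_s/(2B)$ is at most $\varrho=1-1/(4B^2)$.

Work on $\Omega_n\cap\Omega_n'$ and write $b_s=b^*+\tau\zeta_s$. By \eqref{expand}, $\zeta\tr\Psi_1(b^*+\tau\zeta)<0$ whenever $|\zeta|=n^{-1/3}$. Now $-2M_1\Psi_1$ is a subgradient of the convex criterion that defines $b_S$. That criterion therefore increases strictly along every ray beyond this sphere, so $|\zeta_S|\leq n^{-1/3}$.

If $|\zeta_s|\leq n^{-1/3}$, then \eqref{iter} and \eqref{expand} give
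\[
\zeta_{s-1}=\Big(\mathrm{Id}-\frac{Q_s}{2B}\Big)\zeta_s+\frac{\xi_s}{2B}+O(n^{-1/2}).
\]
In particular $|\zeta_{s-1}|\leq\{\varrho+o(1)\}n^{-1/3}\leq n^{-1/3}$, and by induction the recursion holds for all $s$. Let $R_0=\mathrm{Id}$ and $R_s=R_{s-1}\{\mathrm{Id}-Q_s/(2B)\}$. The norm of $R_s$ is at most $\varrho^s$, and $\varrho^S\leq n^{-1/2}$. Solving the recursion gives
\begin{equation}
\zeta_0=\frac1{2B}\sum_{s=1}^SR_{s-1}\xi_s+O(n^{-1/2}). \label{zeta0}
\end{equation}

\emph{Step 3: the martingale.} Define $R_s$ on the whole sample space by the same product, except that $R_s=0$ if one of the batches $1,\dots,s$ of the cell is incomplete. On each cell put
\[
\Xi(x)=\frac{\tau}{2B}A(x)\tr\sum_{s=1}^SR_{s-1}\xi_s .
\]
On $\Omega_n\cap\Omega_n'$ we have $\widetilde q-q=\tau A\tr\zeta_0+O(\nu)$. Thus \eqref{repr} follows from \eqref{zeta0} and from $\tau n^{-1/3}\leq\nu^{2/3}$.

For $W\in L_2(\mu)$, we have $\int W\Xi\dd\mu=\sum_ic_i\{\alpha-\I(\varepsilon_i\leq0)\}$. Here $c_i=0$ if $i$ belongs to no batch, and
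\[
c_i=\frac{\tau}{2BM_s}\Big(\int_{\mathcal C}WA\dd\mu\Big)\tr R_{s-1}A_i
\]
if $i$ belongs to batch $s$ of the cell $\mathcal C$. The matrix $R_{s-1}$ depends only on the periods before $I_s$, so $c_i$ is $\mathfrak F_{i-1}$-measurable. By the Cauchy--Schwarz inequality, $|\int_{\mathcal C}WA\dd\mu|^2\leq CJ^{-1}\int_{\mathcal C}W^2\dd\mu$. With \eqref{sizes}, this gives
\[
\sum_ic_i^2\leq\frac{C\tau^2}{J}\int W^2\dd\mu\sum_{s=1}^S\frac{\varrho^{2s-2}}{M_s}\leq C\nu^2\int W^2\dd\mu\sum_{s\geq1}s^2\varrho^{2s-2}.
\]
The series converges, and Lemma \ref{lem:mart} ii) yields \eqref{subg}. \qed

\section{Proofs of Theorems}

\subsection*{Proof of Theorem \ref{th:lower}}

By (L1), for any two parameters,
\begin{equation}
\mathrm{KL}(\Pb_\theta,\Pb_{\bar\theta})=\frac1{2\tau^2}\sum_{i=1}^n\E_\theta\{q_{\bar\theta}(X_i)-q_\theta(X_i)\}^2. \label{kl}
\end{equation}
Write $\theta_0=(G,q_1,\dots,q_d)$. We construct three alternatives $\bar\theta$, each depending on a small $\lambda>0$. Below, $\mathrm{KL}$ stands for $\mathrm{KL}(\Pb_{\theta_0},\Pb_{\bar\theta})$, and $\lambda_0$ is a sufficiently small constant.

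\emph{(a) Changing the link.} Let $y_0=\min(y,1/2)$, and let $\varphi\geq0$ be a nonzero, infinitely differentiable function with compact support in $(0,y_0/L)$. Put $\gamma(s)=q_0(s\one)$. Since $d/L\leq\gamma'\leq dL$, the function $\varphi\circ\gamma$ vanishes outside $(0,y_0)$. Define
\[
T(v)=v+\lambda\int_0^v\varphi,\qquad\bar G=G\circ T^{-1},\qquad\bar q_u(x_u)=\int_0^{x_u}T'\big(\gamma(s)\big)q_u'(s)\dd s .
\]
Both $T$ and $T^{-1}$ differ from the identity by $O(\lambda)$ in every H\"older norm. Hence the norms and the infima of the derivatives of the link and the components change by factors $1+O(\lambda)$. Also $\bar G(0)=G(0)$, and $\bar q_1'=q_1'$ on the support of $w$. Thus $\bar\theta\in\Theta(L)$ for $\lambda\leq\lambda_0$.

We have $\bar q_0-T(q_0)=\lambda\Gamma$, where $\Gamma(0)=0$ and
\[
\partial_u\Gamma(x)=q_u'(x_u)\big\{\varphi(\gamma(x_u))-\varphi(q_0(x))\big\}.
\]
The gradient of $\Gamma$ is Lipschitz on $\R^d$ and vanishes on the diagonal. So $\Gamma$ vanishes on the diagonal too, and $|\Gamma(x)|\leq C|x-t\one|^2\leq C\sigma_2^2|z|^2$. Since $q=\bar G(T(q_0))$, it follows that $|\bar q-q|\leq C\lambda\sigma_2^2|z|^2$. By (L2) and \eqref{kl}, $\mathrm{KL}\leq C\lambda^2\sigma_2^4/\nu^2$. We take $\lambda=\lambda_0\min(1,\nu/\sigma_2^2)$.

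On $[y_0,\infty)$, the difference $\bar q_u-q_u$ equals the constant $\lambda\int(\varphi\circ\gamma)q_u'\asymp\lambda$. Therefore $q_u(y)$ and $q_u(1)/q_u(2)$ both increase by at least $c\lambda$. Moreover, $G(v_0)-\bar G(v_0)=\bar G(T(v_0))-\bar G(v_0)\geq c\lambda$.

\emph{(b) Moving along the thinnest direction.} Put
\[
\bar q_u(s)=b\{q_u(s)+\lambda e_{d,u}s\},\qquad\bar G(v)=G(v/b),\qquad b=\int\frac{w}{q_1'+\lambda e_{d,1}}=1+O(\lambda).
\]
For a known link take $b=1$ instead. Then $\bar\theta$ belongs to the class and $|\bar q-q|\leq L\lambda\sigma_d|z_d|$, so $\mathrm{KL}\leq C\lambda^2\sigma_d^2/\nu^2$. We take $\lambda=\lambda_0\min(1,\nu/\sigma_d)$.

The vector $e_d$ has entries of both signs, and one of them has modulus at least $d^{-1/2}$. Hence two of the ratios $\bar q_u(y)/q_u(y)=b\{1+\lambda e_{d,u}y/q_u(y)\}$ differ by at least $c\lambda$. It follows that $\max_u|\bar q_u(y)-q_u(y)|\geq c\lambda$.

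\emph{(c) A local bump.} Let $\varphi_1$ be infinitely differentiable, with compact support in $(-y,y)$ and $\varphi_1(0)=1$. With $h=\nu^{2/(2p+1)}$, add $\lambda_0h^p\varphi_1((\cdot-y)/h)$ to $q_2$ and leave the other functions unchanged. The new parameter belongs to the class, $q_2(y)$ changes by $\lambda_0h^p$, and $\mathrm{KL}\leq C\lambda_0^2h^{2p+1}/\nu^2=C\lambda_0^2$.

For small $\lambda_0$ we have $\mathrm{KL}\leq1/8$ in all three cases, so the total variation distance is at most $1/4$. Let $E_0$ and $E_1$ be the events that the estimator misses its target, under $\theta_0$ and $\bar\theta$ respectively, by at least half the distance between the two targets. These events cover the sample space, and therefore
\[
\Pb_{\theta_0}(E_0\cap\Omega)+\Pb_{\bar\theta}(E_1\cap\Omega)\geq\Pb_{\theta_0}(\Omega)-1/4 .
\]
The alternative with the largest separation gives i), and alternative (a) gives ii).

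For iii), let $h=(\nu^2\log n)^{1/(2p+1)}$ and $M=\lfloor1/h\rfloor$, so that $\log M\geq c\log n$. For $1\leq j\leq M$, obtain $\theta_j$ by adding to $q_2$ a rescaled smooth bump of height $\lambda_0h^p$ supported in $((j-1)h,jh)$. The resulting components are $\lambda_0h^p$ apart in the supremum norm. By \eqref{kl}, $\mathrm{KL}(\Pb_{\theta_j},\Pb_{\theta_0})\leq C\lambda_0^2\log n$. Lemma \ref{lem:info} shows that, for small $\lambda_0$ and large $n$, the uniform error is at least $\lambda_0h^p/2$ with probability at least $1/2$ under some $\theta_j$. Together with i), this proves iii).

For a known link, omit (a). The remaining alternatives do not change $G$. \qed

\subsection*{Proof of Theorem \ref{th:upper}}

We first bound $\E\Delta(\Xi)$. Since $\partial_tx_u=1$, we have $\mu(a<x_u\leq a')\leq C(a'-a)$. The functions $V\I(x_u\leq a)$ thus form a bounded subset of $L_2(\mu)$ with $\log N(\epsilon)\leq C\epsilon^{-d/(p-2)}$. The same is true of the functions $h^{1/2}VK_h(x_u-a)$ with $a\in\{0,y\}$. If $a$ ranges over $[-2,2]$, the covering number of the latter class is multiplied by at most $1+C/(\epsilon h)$. Because $p>3d/2\geq2+d/2$, the entropy integrals converge. Lemma \ref{lem:chain} gives
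\[
\E\langle\Xi\rangle_*\leq C\nu,\qquad\E\max_{a\in\{0,y\}}\langle\Xi\rangle_a\leq\frac{C\nu}{\sqrt h},\qquad\E\sup_{|a|\leq2}\langle\Xi\rangle_a\leq C\nu\sqrt{\frac{\log n}{h}}.
\]
For either choice of $(\mathcal A,h)$ it follows that $\E\Delta(\Xi)\leq C(\nu/\omega+h^p)$.

Any bounded $f$ satisfies $\Delta(f)\leq C\sup_{\mathcal T}|f|/\omega$. By the definition of $\widehat\theta$ and by \eqref{repr}, we have on $\Omega_n\cap\Omega_n'$
\[
\Delta(q_{\widehat\theta}-q)\leq2\Delta(\widetilde q-q)+\nu\leq2\Delta(\Xi)+C\nu/\omega .
\]
By Lemma \ref{lem:stab}, the error in i) or ii) is at most $C\{h^p+\nu/\omega+\Delta(\Xi)\}$ on this event. The error never exceeds $4L$, and the complement of $\Omega_n'$ has probability at most $1/n\leq\nu$. Taking expectations proves all the claims. \qed

\subsection*{Proof of Theorem \ref{th:link}}

Let $\epsilon_n=\max_u\sup_{[-2,2]}|\widehat q_u-q_u|$. The error of $\widehat G$ on $\mathcal V$ is bounded by a constant. So the complement of $\Omega_n'$ contributes $O(1/n)$ to the risk, and the error is at most $C\epsilon_n$ if $\epsilon_n>1/(8L)$. We may therefore work on $\Omega_n\cap\Omega_n'$ and assume $\epsilon_n\leq1/(8L)$. We also ignore the truncation.

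For $\lambda\in[0,1]$ and $v\in\mathcal V$, put
\[
f_\lambda=q_0+\lambda(\widehat q_0-q_0),\qquad W_v^\lambda=\psi\,K_h(f_\lambda-v)\,\partial_tf_\lambda .
\]
Then $\partial_tf_\lambda\geq d/L$, the function $W_v^0$ is not random, and $W_v^1=\widehat W_v$. On the support of $\psi$ we have $|x_u-t|\leq1/2$. If $t\geq5/4$ there, monotonicity gives $f_\lambda(x)\geq f_\lambda(\tfrac34\one)\geq v+d/(8L)$, and a similar bound holds for $t\leq-5/4$. Hence, for large $n$, $W_v^\lambda$ vanishes unless all $|x_u|\leq2$. For each such $z$, moreover, $t\mapsto f_\lambda$ runs through the whole of $[v-h,v+h]$.

Substituting $s=\widehat q_0$ for $t$ gives $\int|\widehat W_v|\dd\mu\leq C$ and $\int G(\widehat q_0)\widehat W_v\dd\mu=G(v)+O(h^p)$. Therefore
\begin{equation}
\int q\,\widehat W_v\dd\mu=G(v)+O(h^p+\epsilon_n). \label{linkbias}
\end{equation}
Taylor's theorem and the equivalence of norms on polynomials, applied on intervals of length $h$, give $\sup_{[-2,2]}|\widehat q_u'-q_u'|\leq C(\epsilon_n/h+h^{p-1})$. Also
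\[
\frac{\partial W_v^\lambda}{\partial\lambda}=\psi\big\{K_h'(f_\lambda-v)(\widehat q_0-q_0)\,\partial_tf_\lambda+K_h(f_\lambda-v)\,\partial_t(\widehat q_0-q_0)\big\}.
\]
The same substitution now shows that $\int|\widehat W_v-W_v^0|\dd\mu\leq C(\epsilon_n/h+h^{p-1})$. Since $\nu^{2/3}\leq h$, \eqref{repr} and \eqref{linkbias} yield
\[
\widehat G(v)-G(v)=\int W_v^0\,\Xi\dd\mu+O(\epsilon_n+h^p+\nu),
\]
uniformly in $v\in\mathcal V$. The functions $h^{1/2}W_v^0$ are bounded in $L_2(\mu)$, with $N(\epsilon)\leq1+C/(\epsilon h)$. By Lemma \ref{lem:chain}, the supremum over $v$ of the absolute value of the last integral has expectation at most $C\nu(\log n/h)^{1/2}=Ch^p$. Theorem \ref{th:upper} ii) completes the proof. \qed

\section{Proofs of the Remaining Lemmas and the Corollaries}

\subsection*{Proof of Lemma \ref{lem:stab}}

\emph{Step 1: two differential identities.} Put
\[
T=\bar G^{-1}\circ G,\qquad\Gamma=\bar q_0-T(q_0),\qquad U=T'(q_0)-1 .
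\]
Then $\Gamma=\bar G^{-1}(\bar q)-\bar G^{-1}(q)=H\cdot(\bar q-q)$, where
\[
H=\int_0^1(\bar G^{-1})'\big(q+s(\bar q-q)\big)\dd s,\qquad\|H\|_{p-1}\leq C .
\]
In what follows, $q_j'$ and $\bar q_j'$ are evaluated at $x_j$. Let
\[
\Lambda=\frac{\sum_jq_j'}{\sum_{j<k}a_{jk}q_j'q_k'};
\]
the denominator is at least $d/L^2$. Since $\cP$ contains only mixed derivatives, $\cP\Gamma=-T''(q_0)\sum_{j<k}a_{jk}q_j'q_k'$. Hence
\begin{equation}
\bar q_j'-q_j'=\partial_j\Gamma+Uq_j',\qquad\partial_tU=-\Lambda\,\cP\Gamma . \label{two}
\end{equation}

\emph{Step 2: an exact formula.} Let $\chi(s)=\int_{-\infty}^s\{K_h(a)-K_h(a-y)\}\dd a$. This function is supported in $[-9/4,9/4]$, and its total variation is at most $C$. Integration by parts and the moment conditions on $K$ give
\begin{equation}
\int\chi\,(\bar q_u'-q_u')=\bar q_u(y)-q_u(y)+O(h^p). \label{smooth}
\end{equation}
On the support of $\psi$ we have $|x_j-t|\leq1/2$. Thus $\int\psi f(x_j)\dd\mu=\int f$ for every integrable $f$ supported in $[-9/4,9/4]$. From now on, $\chi$ is evaluated at $x_u$ and $w$ at $x_1$. By \eqref{two},
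\begin{equation}
\int\chi\,(\bar q_u'-q_u')=\int\psi\chi\,\partial_u\Gamma\dd\mu+\int\psi\chi q_u'U\dd\mu . \label{split}
\end{equation}

To eliminate $U$, define
\[
F_1(s)=\int_{-\infty}^s\chi q_u',\qquad F_2(s)=\int_{-\infty}^s\frac{w}{\bar q_1'},\qquad\kappa=F_1(\infty),\qquad F(x)=F_1(x_u)-\kappa F_2(x_1).
\]
By \eqref{norm}, $F_2(\infty)=1$. Consequently $\psi F$ vanishes for $|t|\geq11/4$, and so has compact support in the interior of $\mathcal T$. We have $\chi q_u'=\partial_tF+\kappa w/\bar q_1'$. Integration by parts in $t$, together with \eqref{two}, gives
\[
\int\psi U\,\partial_tF\dd\mu=\int\psi\Lambda F\,\cP\Gamma\dd\mu .
\]
The first identity in \eqref{two}, with $j=1$, can be written as
\[
\frac{U}{\bar q_1'}=\frac1{q_1'}-\frac1{\bar q_1'}-\frac{\partial_1\Gamma}{q_1'\bar q_1'}.
\]
Multiply by $\psi w$ and integrate. Both parameters satisfy \eqref{norm}, so the first two terms cancel and
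\[
\int\frac{\psi w}{\bar q_1'}\,U\dd\mu=-\int\frac{\psi w}{q_1'\bar q_1'}\,\partial_1\Gamma\dd\mu .
\]
We insert these expressions in \eqref{split} and move all derivatives off $\Gamma$. There are no boundary terms, and $\mu$ is a multiple of Lebesgue measure in $x$. The result is
\begin{equation}
\int\chi\,(\bar q_u'-q_u')=\int(\bar q-q)\,H\Big\{\cP(\psi\Lambda F)-\partial_u(\psi\chi)+\kappa\,\partial_1\Big(\frac{\psi w}{q_1'\bar q_1'}\Big)\Big\}\dd\mu . \label{exact}
\end{equation}

\emph{Step 3: the size of the weight.} H\"older norms are now computed in $(t,z)$. The linear map $(t,z)\mapsto x$ has bounded norm, so bounds in the $x$-coordinates carry over. By \eqref{operator} and $\partial_t\psi=0$,
\[
\partial_j\psi=\sum_{k=2}^d\frac{e_{k,j}}{\sigma_k}\frac{\partial\psi}{\partial z_k},\qquad\cP\psi=-\frac1{\sigma_2^2}\frac{\partial^2\psi}{\partial z_2^2}.
\]
Both have $\|\cdot\|_{p-2}$ norm at most $C/\omega$. Next, $\Lambda$ is a smooth function of $(q_1'(x_1),\dots,q_d'(x_d))$. Its first derivatives and its \emph{mixed} second derivatives therefore involve only the $q_j'$ and $q_j''$, and have norm at most $C$. It follows that $\partial_j(\psi\Lambda)$ and
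\[
\cP(\psi\Lambda)=\Lambda\,\cP\psi+\sum_{j\neq k}a_{jk}\,\partial_j\psi\,\partial_k\Lambda+\psi\,\cP\Lambda
\]
have norm at most $C/\omega$. Since $F$ is additive, $\cP F=0$ and
\[
\cP(\psi\Lambda F)=F\,\cP(\psi\Lambda)+\sum_{j\neq k}a_{jk}\,\partial_j(\psi\Lambda)\,\partial_kF ,
\]
where $\partial_kF=\chi q_u'\,\I(k=u)-\kappa(w/\bar q_1')\,\I(k=1)$.

The weight multiplying $\bar q-q$ in \eqref{exact} thus has two parts. The first is $-H\psi\{K_h(x_u)-K_h(x_u-y)\}$, which contributes at most $C(\langle\bar q-q\rangle_0+\langle\bar q-q\rangle_y)$. The second is a sum of boundedly many terms $Vf(x_j)$, with $\|V\|_{p-2}\leq C/\omega$ and $f\in\{1,\chi,F_1,F_2\}$. Each such $f$ satisfies
\[
f(s)=f(\infty)-\int\I(s\leq a)f'(a)\dd a,\qquad|f(\infty)|+\int|f'|\leq C .
\]
These terms therefore contribute at most $C\langle\bar q-q\rangle_*/\omega$. With \eqref{smooth}, this proves the first claim.

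For a known link, $T$ is the identity and $U=0$. Only the term $-\partial_u(\psi\chi)$ remains in \eqref{exact}. In this case \eqref{norm} is not needed, and we may take $\omega=\sigma_d$. \qed

\subsection*{Proof of Lemma \ref{lem:occ}}

For large $n$, $n_s\geq cn/\log^2n\geq2m$ for all $s\leq S$. In $I_s$ choose $k_s=\lfloor n_s/(2m)\rfloor\geq n_s/(4m)$ blocks of length $m$, each followed by a gap of length $m$. By Lemma \ref{lem:berbee}, we may replace all the blocks by independent ones at a cost of $n\beta_m/m$ in probability.

Fix $s$ and a subcell $E$, and put $p_E=\Pb(X_1\in E)$. The number $V_j$ of visits to $E$ in block $j$ satisfies $\E V_j=mp_E$ and $\E V_j^2\leq2mp_E\kappa_m$. Chernoff's bound and the inequality $e^{-x}\leq1-x+x^2/2$, $x\geq0$, give
\[
\Pb\Big(\sum_jV_j\leq\frac{k_smp_E}2\Big)\leq\exp\Big\{-\frac{(k_smp_E)^2}{8\sum_j\E V_j^2}\Big\}\leq\exp\Big(-\frac{k_smp_E}{16\kappa_m}\Big).
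\]
Here $k_smp_E/2\geq n_s\mu(E)/(8B)\geq cn/(J\log^2n)$. Outside this event, $E$ is visited at least $N_s$ times in $I_s$. There are at most $n$ pairs $(s,E)$, which proves the inequality.

For the last claim take $m=\lceil n^{2/3}\rceil$. Then $n\beta_m/m\leq Bn^{(1-2r)/3}\to0$. The second term tends to zero by $\kappa_m\leq m$ and \eqref{sizes}. \qed

\subsection*{Proof of Lemma \ref{lem:ar}}

Write $\sigma^2=1-\rho$ and $\phi(s)=1-\rho\sum_u\pi_ue^{\mathrm ius}$ for $|s|\leq\pi$. We have $|\phi(s)|\leq\sigma^2+d|s|$ and $\operatorname{Re}\phi(s)\geq\sigma^2+\pi_1(1-\cos s)/2$. Also $|\operatorname{Im}\phi(s)|\geq c|s|$ for $|s|\leq1/d$. The spectral density of $\{Z_i\}$ is therefore of exact order $\sigma^2/(\sigma^2+|s|)^2$, uniformly in $\rho$. So every covariance matrix of finitely many $Z_i$ is bounded above and below, as a quadratic form, by constant multiples of its counterpart for the first order process with $\pi_1=1$. Schur complements are monotone, so the same holds for conditional covariance matrices.

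For the first order process, the variables $\sqrt{1+\rho}\,X_{1,d}$ and
\[
\frac{X_{1,u}-\rho X_{1,u+1}}{\sigma}=\frac{X_{1,u}-X_{1,u+1}}{\sigma}+\sigma X_{1,u+1},\qquad u<d,
\]
are independent and standard normal. The linear map from the coordinates $(t,z)$ of $X_1$ to these variables is bounded and has a bounded inverse, uniformly in $\rho$. Hence, for either process, $(t,z)$ is a centered normal vector whose covariance eigenvalues lie in $[c,C]$. For large $B$ this gives the bounds in (L2), and also $\Pb(X_1\in E)\geq\mu(E)/B$.

Let $k\geq d$. For the first order process, the conditional covariance matrix of $X_{k+1}$ given $X_1$ has determinant $\sigma^{2(d-1)}(1-\rho^{2(k-d+1)})/(1+\rho)$. A subcell has Lebesgue measure at most $C\sigma^{d-1}/J$. For either process we conclude that
\[
\Pb(X_{k+1}\in E\mid X_1)\leq\frac CJ\Big(1+\frac1{\sigma\sqrt{k-d+1}}\Big).
\]
Take $m=\lceil n/\log^4n\rceil$, so that $m\sigma^2\geq\log^2n$. Then $\kappa_m\leq d+C(m+\sqrt m/\sigma)/J\leq Cm/J$. The second term in Lemma \ref{lem:occ} is thus at most $n\exp(-c\log^2n)$.

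Finally, $\{X_i\}$ is a Markov chain. Given $X_1=x$, the vector $X_{m+1}$ is normal. Its mean is linear in $x$, with maximum norm at most $\rho^{\lfloor m/d\rfloor}\max_u|x_u|$. Its covariance matrix does not depend on $x$, and is at least $c\sigma^2\mathrm{Id}$ because the spectral density is at least $c\sigma^2$. Apply the first inequality of Lemma \ref{lem:info} to two independent stationary starting points. This gives
\[
\beta_m\leq C\sigma^{-1}\rho^{m/d}\leq C\sqrt n\exp(-d^{-1}\log^2n).
\]
Both terms in Lemma \ref{lem:occ} therefore tend to zero. \qed

\subsection*{Proofs of Corollaries \ref{cor:mix} and \ref{cor:ar}}

Under (L1), condition (U2) holds with $\mathfrak F_{i-1}$ generated by $X_i$ and $\{(X_j,Y_j)\}_{j<i}$. In Corollary \ref{cor:mix}, the probability of $\Omega_n$ does not depend on $\theta$ and tends to one by Lemma \ref{lem:occ}. The upper bounds follow from Theorems \ref{th:upper} and \ref{th:link} and Markov's inequality. The lower bounds are those of Theorem \ref{th:lower}.

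Corollary \ref{cor:ar} i) follows in the same way from Lemma \ref{lem:ar} when $n(1-\rho)\geq\log^6n$. Otherwise the stated rate for an unknown link equals one for large $n$. The lower bound then still applies, and the upper bound is trivial.

For ii), let $\Phi$ be the standard normal distribution function, and define $\theta_0$ by
\[
q_u(s)=\pi_us/\pi_1,\qquad G(v)=\rho\pi_1v+\tau\Phi^{-1}(\alpha).
\]
This parameter lies in $\Theta(L_0)$ for a constant $L_0$ that does not depend on $\rho$, and we take $L>L_0$. Under $\theta_0$ the responses follow \eqref{ar}, so (L2) holds by Lemma \ref{lem:ar}. Here $\nu/\sigma_d=n^{-1/2}$ and $\nu/\sigma_2^2=\{n(1-\rho)\}^{-1/2}$. If $n(1-\rho)$ is bounded, apply Theorem \ref{th:lower} i) with $\Omega$ equal to the whole sample space. If $n(1-\rho)\geq\log^6n$, then (U3) holds and $\Pb_{\theta_0}(\Omega_n)\to1$. Theorem \ref{th:lower} i) with $\Omega=\Omega_n$ and Theorem \ref{th:upper} i) then give the two sides of the claim, for an unknown and for a known link. \qed

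\end{document}
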